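# Affordable mixed-integer methods for hybrid optimal control: localization radius and convergence to the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time stepping turns an optimal control problem with state-dependent switching into a mixed-integer nonlinear program, whose local solutions may be unrelated to the control problem. We identify the scale of partially localized neighborhoods that prevents this, for systems with finitely many smooth modes. If the radius divided by the step size tends to infinity, local minimizers of the penalized Euler discretization accumulate only at trajectories satisfying a weak hybrid maximum principle. Transversality is not assumed, so sliding, grazing and infinitely many switches are allowed. A relaxation and rounding algorithm attains a stronger form of the principle in the limit. It reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log\varepsilon^{-1})$ linear programs on every sufficiently fine grid. The limits are feasible under a restoration property, which holds for dry friction without terminal constraints; otherwise the constraints are relaxed by a bounded amount. Conversely, near a nondegenerate optimal trajectory with one crossing and a costate jump, radii below a multiple of the step size produce a continuum of spurious limits. Above another multiple, no Lagrange multiplier for the dynamics certifies criticality.

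**Keywords** Mixed-integer nonlinear programming, Hybrid optimal control, Partial localization, Maximum principle, Relaxation and rounding.

**AMS MSC** 49K21, 49M25, 90C11, 90C30.

## 1 Introduction

Control problems whose dynamics switch with the state are often discretized on a fixed time grid, with binary variables recording the active mode. The result is a nonconvex mixed-integer nonlinear program (MINLP). De Marchi [1, 2] proposed to solve such programs locally, by "affordable" methods based on *partial localization* (PL): a neighborhood of radius $\Delta$ restricts the real-valued variables and leaves the integer ones free. This defines local minimizers and, after dualizing the nonlinear constraints, KKT-critical points. That theory concerns a single grid and accepts any positive radius. We ask which of these local solutions remain meaningful as the grid is refined, and how to compute them.

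There is a known obstacle. Stewart and Anitescu [3] showed that time stepping across a discontinuity gives wrong derivatives, however small the step, and the resulting artificial minima are documented in [4]. The usual remedies smooth the dynamics [3, 5] or locate the switching times [6, 7]. Their first-order analysis requires regular switching, such as finitely many transversal crossings. For freely controlled switching, a convergent relaxation method is given in [8]. State-dependent switching can be relaxed through vanishing constraints [9], and relaxed solutions can be rounded [10]. Recent methods for complementarity constraints [11, 12] address a fixed finite-dimensional problem. We know of no earlier result showing that local solutions on uniform grids converge to a maximum principle without assumptions on how the switching occurs.

We consider the problem

$$
\text{minimize } f(x(0),x(1))\quad\text{subject to}\quad \dot x\in\operatorname{conv}\{F_q(x)\mid q\in Q,\ g_q(x)\le0\},\quad x(0)\in X_0,\quad b(x(1))\le0, \tag{P}
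$$

where $Q$ is a set of $M$ modes, $F_q\colon\mathbb R^n\to\mathbb R^n$, and $g_q,b\colon\mathbb R^n\to\mathbb R^m$. With step $h=1/N$, its Euler discretization is

$$
\text{minimize } f(x_0,x_N)\quad\text{subject to}\quad x_{k+1}=x_k+hF_{z_k}(x_k),\quad g_{z_k}(x_k)\le0,\quad x_0\in X_0,\quad b(x_N)\le0, \tag{P$_h$}
$$

over states $x_0,\dots,x_N$ and modes $z_0,\dots,z_{N-1}\in Q$. The following is assumed throughout.

> **Assumption 1.1.**
> (a) The functions $f,F_q,g_q,b$ have locally Lipschitz derivatives.
> (b) Each $F_q$ grows at most linearly.
> (c) $X_0$ is a nonempty polytope.

Nothing is assumed about the relative position of the regions $\{g_q\le0\}$ and the vector fields. Overlapping regions model controlled switching, adjacent regions give Filippov systems, and uncovered parts of $\mathbb R^n$ are state constraints. A control that enters affinely and ranges over a polytope is represented by one mode per vertex. Parameters and running costs are extra states. Relays with hysteresis and a bounded number of switches, as in the car model of [1], can be put in this form by time freezing [13].

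### 1.1 Motivation, Outline and Contribution

At a state-dependent switch the costate jumps, and the size of the jump is determined by continuity of the Hamiltonian. That condition expresses optimality of the switching time. On a fixed grid, switching times are encoded in the integer variables, so no derivative of (P$_h$) detects it. A PL-neighborhood can detect it if it is wide enough to contain reparametrizations of time.

Our contributions are the following.

- If $\Delta/h\to\infty$, local minimizers of radius $\Delta$ for a penalized form of (P$_h$) accumulate only at weak extremals. Under a restoration property, the same holds for (P$_h$) itself (Theorem 3.4).
- Extremals can be computed by linear programming and rounding. The number and size of the linear programs do not depend on the grid (Theorem 3.5). Adding mixed-integer steps excludes every first-order improvement of the penalized cost (Theorem 3.6). Exact feasibility of the limits requires restoration or, with mixed-integer steps, an error bound.
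- The scale $h$ is sharp, and the Lagrangian criticality of [1] cannot go beyond it. Near a nondegenerate optimal crossing with a costate jump, KKT-critical points of radius $ch$ have a continuum of spurious limits (Theorem 4.2). Those of radius at least $\Lambda h$ do not exist (Theorem 4.3).

Several tools are borrowed. Variations of time and the form of the multiplier rule go back to Dubovitskii and Milyutin (see [14]), and we claim no novelty for that form. Time transformations are used numerically in [15]. The rounding lemma adapts [10, 16, 17], and alternating relaxed descent with rounding follows [8]. Pinning of local minimizers by small-scale oscillations is a familiar theme [18].

### 1.2 Notation and Preliminaries

We write $\|\cdot\|$ for the maximum norm, also taken over time for trajectories. Jacobians are denoted by $\mathrm J$, unit vectors by $\mathbf e_i$, the components of a state by $x^i$, and the partial gradients of $f$ by $\nabla_0f,\nabla_1f$. Inequalities between a vector and a scalar hold componentwise. The constant $C$ may change from line to line and depends only on the problem data.

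A **process** $\pi=(x,\theta)$ consists of a measurable map $\theta$ from $[0,1]$ to the unit simplex of $\mathbb R^M$ and a solution of $\dot x=\sum_q\theta_qF_q(x)$ with $x(0)\in X_0$. Its **violation** $r(\pi)$ is the least $r\ge0$ such that

$$b(x(1))\le r,\qquad g_q(x(t))\le r\quad\text{for all $q$ and a.e. $t$ with }\theta_q(t)>0 .$$

The trajectories of the **feasible** processes, those with $r(\pi)=0$, are the admissible trajectories of (P).

A **grid process** $w=(x_k,z_k)$ satisfies the Euler equations and $x_0\in X_0$. Its violation $r(w)$ is the least $r\ge0$ bounding $b(x_N)$ and all $g_{z_k}(x_k)$. For a fixed $\rho\ge1$, both kinds of process have the **merit**

$$\Phi_\rho:=f+\rho\,r .$$

By Assumption 1.1, all trajectories stay in one ball, on which the data and their derivatives are bounded and Lipschitz. Let $L$ be a Lipschitz constant of $f$ there, and $D$ a bound on its oscillation.

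Put $t_k=kh$. A grid process induces a process with the same initial state and $\theta=\mathbf e_{z_k}$ on the cell $[t_k,t_{k+1})$. Their states and violations differ by at most $Ch$. Operations on processes are applied to grid processes through this correspondence.

Processes **converge** if the states converge uniformly and the weights $\theta$ converge weak\* in $L^\infty$. Since the dynamics are linear in $\theta$, every sequence has a convergent subsequence. The violation is lower semicontinuous, because the identities $\int\theta_q\,(g_{qi}(x)-r)_+\,dt=0$ pass to the limit.

## 2 Optimality Concepts

### 2.1 Neighborhoods with Partial Localization

The real-valued variables of (P$_h$) are the states, so we set $\|w'-w\|_{\rm PL}:=\max_k\|x_k'-x_k\|$.

> **Definition 2.1.** A grid process $w$ is a **$(\Delta,\eta)$-minimizer of $\Phi_\rho$** if $\Phi_\rho(w)\le\Phi_\rho(w')+\eta$ for all grid processes $w'$ with $\|w'-w\|_{\rm PL}\le\Delta$. It is a **$(\Delta,\eta)$-minimizer of (P$_h$)** if it is feasible and the inequality holds for all such $w'$ that are feasible.

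The local minimizers of [1] are the $(\Delta,0)$-minimizers of (P$_h$) for some $\Delta>0$. A variant of an example in [3] shows why the value of $\Delta$ matters.

**Example 2.2.** Let $n=1$, with $F_-=3$ on $\{x\le0\}$ and $F_+=1$ on $\{x\ge0\}$. Take $X_0=[-2,-1]$ and $f(a,x)=(a+\frac32)^2+a-3x$. The trajectory starting at $a$ has cost $(a+\frac32)^2-3$, so $a=-\frac32$ is the only stationary point.

A grid process with $j$ initial steps in mode $-$ is feasible for $-3jh\le a\le-3(j-1)h$. Its cost is $(a+\frac32)^2-2a-6jh-3$, which decreases in $a$. Other mode sequences are at PL-distance at least $h$. Hence every $a\in X_0\cap3h\mathbb Z$ gives an $(h/2,0)$-minimizer of (P$_h$), and every admissible trajectory is a limit of local minimizers. ∎

At scales larger than $h$, grid processes can imitate all processes.

> **Lemma 2.3.** For every process $\pi=(x,\theta)$ and step $h$ there is a grid process $R_h\pi=(\hat x_k,\hat z_k)$ such that, for all $k$ and $q$:
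>
> (a) $\int_{t_k}^{t_{k+1}}\theta_{\hat z_k}\,dt\ge h^2/M$;
>
> (b) $\big|\int_0^{t_k}\theta_q\,dt-h\,\#\{j<k\mid\hat z_j=q\}\big|\le2h$;
>
> (c) $\|\hat x_k-x(t_k)\|\le Ch$ and $r(R_h\pi)\le r(\pi)+Ch$.

*Proof.* Let $\alpha_{kq}$ be the average of $\theta_q$ over cell $k$. In each row, set the entries below $h/M$ to zero and add their mass to a largest entry. The resulting matrix $\alpha'$ differs from $\alpha$ by at most $h$ in each entry.

Consider the nonnegative matrices $\zeta$ that vanish where $\alpha'$ does and satisfy

$$\sum_q\zeta_{kq}=1,\qquad\Big\lfloor\sum_{j<k}\alpha'_{jq}\Big\rfloor\le\sum_{j<k}\zeta_{jq}\le\Big\lceil\sum_{j<k}\alpha'_{jq}\Big\rceil .$$

This polytope contains $\alpha'$. Its constraints are sums over two laminar families, so it has an integral vertex, which a network flow computation finds. That vertex selects modes $\hat z_k$ satisfying (a) and (b).

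The functions $t\mapsto F_q(x(t))$ are Lipschitz. Summation by parts and (b) therefore give

$$x(t_k)=x(0)+h\sum_{j<k}\sum_q\alpha_{jq}F_q(x(t_j))+O(h)=x(0)+h\sum_{j<k}F_{\hat z_j}(x(t_j))+O(h).$$

With $\hat x_0=x(0)$, the discrete Gronwall inequality yields the state estimate. By (a), cell $k$ contains a time with $g_{\hat z_k}(x(t))\le r(\pi)$, which gives the bound on the violation. ∎

### 2.2 Extremals and Lagrangian Analysis

Write $q\sim q'$ if $g_q=g_{q'}$, so that the two modes are alternative controls in the same region. Given a process, let $U_q$ be the support of the measure $\sum_{q'\sim q}\theta_{q'}\,dt$. This is the closed set of times at which the region of $q$ is in use. By continuity, $g_q(x(t))\le r(\pi)$ on $U_q$.

> **Definition 2.4.** A process $\pi=(x,\theta)$ is a **weak extremal at level** $r\ge r(\pi)$ if there are $\lambda\in\mathbb R$, $\beta\in\mathbb R^m_+$, finite nonnegative measures $\nu_q=(\nu_{q1},\dots,\nu_{qm})$ on $[0,1]$, and a function $p$ of bounded variation with these properties.
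>
> (a) For all $t\in[0,1]$,
> $$p(t)=\nabla_1f+\mathrm Jb(x(1))^\top\beta+\sum_q\int_t^1\theta_q\,\mathrm JF_q(x)^\top p\,dt'+\sum_q\int_{[t,1]}\mathrm Jg_q(x)^\top d\nu_q .$$
>
> (b) $\langle\nabla_0f+p(0),a-x(0)\rangle\ge0$ for all $a\in X_0$.
>
> (c) $\beta_i=0$ unless $b_i(x(1))=r$, and $\nu_{qi}$ is supported on $\{t\mid g_q(x(t))\le r,\ g_{qi}(x(t))=r\}$.
>
> (d) For a.e. $t$, the value $H_q(t):=\langle p(t),F_q(x(t))\rangle$ equals $\lambda$ if $\theta_q(t)>0$. It is at least $\lambda$ if $g_q(x(t))<r$, or if $\theta_{q'}(t)>0$ for some $q'\sim q$.
>
> It is an **extremal** if this holds with $r=r(\pi)$ and each $\nu_q$ supported on $U_q$.

This is a maximum principle, with cost multiplier one, for (P) with its inequalities relaxed by $r$. Along a feasible trajectory that crosses interfaces between adjacent regions transversally, both notions give the classical hybrid principle: the control minimizes the Hamiltonian, the costate jumps along the normal, and the Hamiltonian stays constant. At a given level, the two notions differ only where the trajectory touches a region that it does not use.

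We now build a discrete counterpart. Let $K\ge2$ be an integer and put $s=1/K$. Let $w=(x_k,z_k)$ be a grid process with step $\delta=s^2$, so that $N=K^2$, and with violation $r$. Define

$$I_k:=\{q\mid q\sim z_k\ \text{ or }\ g_q(x_k)\le r-s\},\qquad V_k:=\operatorname{conv}\big(\{-\mathbf e_{z_k}\}\cup\{\mathbf e_q\mid q\in I_k\}\big).$$

A vector $v_k\in V_k$ changes the time spent in each mode during cell $k$. Its entries need not sum to zero, so cells may stretch or shrink. The **criticality measure** $\chi(w)$ is the value of the linear program

$$
\begin{aligned}
\text{maximize}\quad&\tfrac\rho s\,(r-r')-\langle\nabla f(x_0,x_N),(\xi_0,\xi_N)\rangle\\
\text{subject to}\quad&\xi_{k+1}=\xi_k+\delta\,\mathrm JF_{z_k}(x_k)\xi_k+\delta\textstyle\sum_qv_{kq}F_q(x_k),\\
&x_0+\xi_0\in X_0,\qquad v_k\in V_k,\qquad\textstyle\sum_{k,q}v_{kq}=0,\qquad r'\ge0,\\
&g_q(x_k)+s\,\mathrm Jg_q(x_k)\xi_k\le r'\ \ (q\in I_k),\qquad b(x_N)+s\,\mathrm Jb(x_N)\xi_N\le r'.
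\end{aligned}\tag{2.1}
$$

The point $(\xi,v,r')=(0,0,r)$ is feasible, and all feasible $\xi$ are bounded by $C$. Thus $0\le\chi(w)<\infty$. For any process, put $\chi_K(\pi):=\chi(R_{1/K^2}\pi)$.

A large value of $\chi_K$ yields descent.

> **Lemma 2.5.** For every process $\pi=(x,\theta)$ and $K\ge2$, a solution of (2.1) at $R_{1/K^2}\pi$ determines a process $T_K\pi=(y,\vartheta)$ with
> $$\|y-x\|\le\frac CK,\qquad r(T_K\pi)\le r(\pi)+\frac CK,\qquad\Phi_\rho(T_K\pi)\le\Phi_\rho(\pi)-\frac{\chi_K(\pi)}K+\frac{C\rho}{K^2}.$$

*Proof.* Let $w=R_\delta\pi=(x_k,z_k)$, and let $(\xi,v,r')$ solve (2.1). The vector $\omega_k:=\mathbf e_{z_k}+sv_k$ is nonnegative and supported on $I_k$, and $\|\omega_k\|_1\in[1-s,1+s]$. Define new nodes by $\tau_0=0$ and $\tau_{k+1}=\tau_k+\delta\|\omega_k\|_1$. Then $\tau_N=1$ and $|\tau_k-t_k|\le s$. Set

$$\vartheta:=\omega_k/\|\omega_k\|_1\ \text{ on }[\tau_k,\tau_{k+1}),\qquad y(0):=x_0+s\xi_0\in X_0 .$$

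Both $u_k=y(\tau_k)$ and $u_k=x_k+s\xi_k$ satisfy

$$u_{k+1}=u_k+\delta\sum_q\omega_{kq}F_q(u_k)+O(\delta s^2),$$

the first because $\delta^2=\delta s^2$, and the second by Taylor expansion. Gronwall's inequality gives

$$y(t)=x_k+s\xi_k+O(s^2)\qquad\text{for }t\in[\tau_k,\tau_{k+1}].$$

Only modes in $I_k$ are used on this interval, so $r(T_K\pi)\le r'+Cs^2$. Expanding $f$, we obtain $\Phi_\rho(T_K\pi)\le\Phi_\rho(w)-s\chi(w)+C\rho s^2$.

The optimal $r'$ is the smallest feasible one, hence $r'\le r(w)+Cs$. Also $\|y(t_k)-x_k\|\le Cs$, since $|\tau_k-t_k|\le s$. Lemma 2.3(c) transfers the three estimates from $w$ to $\pi$. ∎

A small value yields multipliers.

> **Lemma 2.6.** In the setting of (2.1), there are $\lambda\in\mathbb R$ and $\beta,\nu_{kq}\in\mathbb R^m_+$, $q\in I_k$, with $\|\beta\|_1+\sum\|\nu_{kq}\|_1\le\rho$, for which the following holds. Define
> $$p_N=\nabla_1f+\mathrm Jb(x_N)^\top\beta,\qquad p_k=p_{k+1}+\delta\,\mathrm JF_{z_k}(x_k)^\top p_{k+1}+\sum_{q\in I_k}\mathrm Jg_q(x_k)^\top\nu_{kq},$$
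> and $H_{kq}:=\langle p_{k+1},F_q(x_k)\rangle$. Then each of the following quantities lies in $[0,\chi(w)]$:
> $$\frac1s\Big[\sum_{k,q,i}\nu_{kqi}\,(r-g_{qi}(x_k))+\sum_i\beta_i\,(r-b_i(x_N))\Big],\tag{2.2}$$
> $$\max_{a\in X_0}\langle\nabla_0f+p_0,\,x_0-a\rangle,\tag{2.3}$$
> $$\delta\sum_k\max\Big\{|H_{kz_k}-\lambda|,\ \max_{q\in I_k}(\lambda-H_{kq})\Big\}.\tag{2.4}$$

*Proof.* Dualize the last line of (2.1) with multipliers $\nu_{kq}/s$ and $\beta/s$, and the equation $\sum v_{kq}=0$ with multiplier $\delta\lambda$. The supremum over $r'\ge0$ is finite exactly when the total mass of $\beta$ and $\nu$ is at most $\rho$. Summation by parts gives

$$\langle p_N,\xi_N\rangle+\sum_{k,q}\langle\nu_{kq},\mathrm Jg_q(x_k)\xi_k\rangle=\langle p_0,\xi_0\rangle+\delta\sum_{k,q}v_{kq}H_{kq}.$$

Maximizing over $\xi_0$ and the $v_k$, we find that the dual function is the sum of (2.2), (2.3), (2.4) and $\frac rs(\rho-\|\beta\|_1-\sum\|\nu_{kq}\|_1)$. All four terms are nonnegative, since $g_q(x_k)\le r$ for $q\in I_k$. By linear programming duality, their minimal sum is $\chi(w)$. ∎

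The single number $\lambda$ in (2.4) couples all time steps. It supplies the condition on switching times that the derivatives of (P$_h$) miss.

> **Theorem 2.7.** Let $w^j$ be grid processes with steps $K_j^{-2}\to0$. Suppose that $w^j\to\pi$, $r(w^j)\to r$ and $\chi(w^j)\to0$. Then $\pi$ is a weak extremal at level $r$. If, in addition, every cell on which $w^j$ uses a mode $q$ meets the set $U_q$ of $\pi$, then $\pi$ is an extremal.

*Proof.* Write $\pi=(x,\theta)$. Lower semicontinuity gives $r\ge r(\pi)$.

Take the multipliers of Lemma 2.6. Let $\nu_q^j$ be the measure with atoms $\nu_{kq}$ at $t_k$. Let $p^j$ be the step function equal to $p_{k+1}$ on $(t_k,t_{k+1}]$, with $p^j(0)=p_0$. The total mass of the multipliers is at most $\rho$, so Gronwall's inequality bounds $p^j$ uniformly and in variation. Then (2.4) bounds $\lambda^j$. By weak\* compactness and Helly's theorem, we may assume that $\lambda^j\to\lambda$, $\beta^j\to\beta$, $\nu_q^j\rightharpoonup\nu_q$, and that $p^j\to p$ pointwise, hence in $L^1$.

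Sum the costate recursion from $t$ to $1$. The terms with $\mathrm JF_q$ converge, because $p^j$ converges in $L^1$ and the weights converge weak\*. The measure terms converge at $t=0$ and at every $t$ that is not an atom of some $\nu_q$. After changing $p$ on a countable subset of $(0,1]$, we obtain (a). Condition (b) follows from (2.3). Condition (c) follows from (2.2), whose terms are nonnegative, and from $g_q(x_k)\le r(w^j)$ for $q\in I_k$.

The step functions with values $H_{kq}$ converge to $H_q$ in $L^1$. Hence (2.4) gives

$$\int_0^1\theta_q\,|H_q-\lambda|\,dt=0,\qquad\int_0^1\theta_{q'}\,(\lambda-H_q)_+\,dt=0\quad(q'\sim q).$$

For $\gamma>0$ and large $j$, every cell meeting $\{t\mid g_q(x(t))\le r-\gamma\}$ has $q\in I_k$. So $H_q\ge\lambda$ a.e. on this set, and (d) follows.

Now make the additional assumption. Since $g_q(x(t))\le r(\pi)$ on $U_q$, we have $r(w^j)\le r(\pi)+o(1)$, so $r=r(\pi)$. If $q\in I_k$ and $q\not\sim z_k$, then $r(w^j)-g_q(x_k)\ge s$. By (2.2), such pairs $(k,q)$ carry total mass at most $\chi(w^j)\to0$. The remaining atoms of $\nu_q^j$ lie within one step of $U_q$. Thus $\nu_q$ is supported on $U_q$. ∎

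In particular, extremality is necessary for local optimality in continuous time.

> **Corollary 2.8.** If $\pi$ minimizes $\Phi_\rho$ among the processes with uniformly nearby states, then $\pi$ is an extremal.

*Proof.* Lemma 2.5 gives $\chi_K(\pi)\le C\rho/K$ for large $K$. By Lemma 2.3, the grid processes $R_{1/K^2}\pi$ converge to $\pi$ and satisfy the cell condition of Theorem 2.7. ∎

## 3 Relaxation and Rounding Framework

### 3.1 Algorithm

At a grid process $w$ with step $h$, define the **trial point**

$$\hat w_K:=R_hT_Kw .$$

It is obtained by rounding $w$ to a grid with $K^2$ cells, solving (2.1) there, and rounding the reparametrized weights back to the original grid. Only the weights and the initial state of $T_Kw$ are needed, so no differential equation is solved exactly.

Trial points may be slightly infeasible. For exact feasibility we use the following property, which is in force only where stated.

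> **Assumption 3.1 (restoration).** There is $\kappa$ such that, on every grid, each grid process $w$ can be mapped to a feasible one at PL-distance at most $\kappa(r(w)+h)$. Moreover, $\rho\ge\kappa L$.

When restoration is used, $w$ is feasible, $\hat w_K$ denotes the restored trial point, and $C$ may depend on $\kappa$.

**Example 3.2 (dry friction).** Suppose there is no terminal constraint, and the modes are pairs $(u,\sigma)$ with $u$ in a finite set and $\sigma\in\{\pm1\}^d$. Let

$$F_{u,\sigma}(x)=G_u(x)-\sum_{i\le d}\sigma_i\,\mu_i(x)\,\mathbf e_i,\qquad g_{u,\sigma}(x)=(-\sigma_ix^i)_{i\le d},\qquad\mu_i\ge0 .$$

Trajectories may stick on several surfaces at once and switch infinitely often. Restoration is plain simulation: keep $x_0$ and the controls $u_k$, and choose signs $\sigma'$ that match the new states $x'_k$.

To verify this, we use a one-sided Lipschitz argument as in [19]. The difference $y_k=x_k'-x_k$ satisfies

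$$y^i_{k+1}=y_k^i-h(\sigma_i'-\sigma_i)\mu_i(x_k)+O(h\|y_k\|),$$

with no middle term for $i>d$. If $y_k^i>r(w)$, the combination $\sigma_i=1$, $\sigma_i'=-1$ is impossible, so the middle term is nonpositive. Symmetrically, it is nonnegative if $y_k^i<-r(w)$. Hence $\max\{\|y_k\|,r(w)+Ch\}$ grows by a factor of at most $1+Ch$ per step, which gives $\kappa$. ∎

> **Lemma 3.3.** For every grid process $w$ with step $h$ and every $K\ge2$,
> $$\|\hat w_K-w\|_{\rm PL}\le C\Big(\frac1K+h\Big),\qquad\Phi_\rho(\hat w_K)\le\Phi_\rho(w)-\frac{\chi_K(w)}K+C\rho\Big(\frac1{K^2}+h\Big).$$
> Under Assumption 3.1, the same holds for the restored trial point if $w$ is feasible.

*Proof.* Apply Lemma 2.5 to the process induced by $w$, and then Lemma 2.3(c). This gives both estimates, and also $r(\hat w_K)\le r(w)+C(1/K+h)$. If $w$ is feasible, restoration therefore moves the trial point by at most $C(1/K+h)$. It raises $f$ by at most $\kappa L(r(\hat w_K)+h)$ and removes the penalty, so it raises the merit by at most $\rho h$. ∎

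> **Algorithm 3.1 (relaxation and rounding with time reparametrization).**
>
> *Input:* a power of two $\bar K\ge2$, and a grid process $w$ with step $h\le\bar K^{-2}$, feasible if restoration is used.
>
> 1. For $K=2,4,\dots,\bar K$:
>     - compute the trial point $\hat w_K$;
>     - if $\Phi_\rho(\hat w_K)\le\Phi_\rho(w)-\rho K^{-2}$, set $w\leftarrow\hat w_K$ and restart Step 1.
> 2. Return $w$.

### 3.2 Convergence Analysis

We begin with local minimizers, however they are computed.

> **Theorem 3.4.** Let $w^j$ be grid processes with steps $h_j\to0$. Let $\Delta_j>0$ and $\eta_j\ge0$ satisfy
> $$\eta_j\to0,\qquad(h_j+\eta_j)/\Delta_j\to0 .$$
>
> (i) If each $w^j$ is a $(\Delta_j,\eta_j)$-minimizer of $\Phi_\rho$, every accumulation point is a weak extremal at some level $r\le\limsup_jr(w^j)$.
>
> (ii) If Assumption 3.1 holds and each $w^j$ is a $(\Delta_j,\eta_j)$-minimizer of (P$_{h_j}$), every accumulation point is feasible and is a weak extremal at level $0$.

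*Proof.* Pass to a subsequence with $w^j\to\pi$. With $C$ from Lemma 3.3, put

$$K_j:=\big\lceil\max\{2C/\Delta_j,\ (h_j+\eta_j)^{-1/2}\}\big\rceil .$$

Then $K_j\to\infty$ and $K_j(h_j+\eta_j)\to0$. For large $j$, the trial point for $K_j$, restored in case (ii), lies within PL-distance $\Delta_j$ of $w^j$. Its merit is thus at least $\Phi_\rho(w^j)-\eta_j$, and Lemma 3.3 gives

$$\chi_{K_j}(w^j)\le K_j\eta_j+C\rho\,(K_j^{-1}+K_jh_j)\to0 .$$

By Lemma 2.3, the grid processes $R_{1/K_j^2}w^j$ converge to $\pi$ and have violation at most $r(w^j)+o(1)$. Apply Theorem 2.7 to a subsequence along which their violations converge. ∎

The algorithm tests all scales up to $\bar K$, which gives a stronger conclusion.

> **Theorem 3.5.** Let $r_0$ be the violation of the starting point of Algorithm 3.1.
>
> (i) The algorithm stops after solving at most
> $$\big(1+(r_0+D/\rho)\bar K^2\big)\log_2\bar K$$
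> programs (2.1). Each has $O(\bar K^2(n+Mm))$ variables and constraints, apart from the description of $X_0$. The output satisfies
> $$r(w)\le r_0+D/\rho,\qquad\chi_K(w)\le C\rho/K\quad(K=2,4,\dots,\bar K).$$
>
> (ii) For fixed $\rho$ and any sequence of runs with $\bar K\to\infty$, the outputs have accumulation points. Each is an extremal with violation at most $\limsup r_0+D/\rho$.
>
> (iii) If Assumption 3.1 holds and restoration is used, these extremals are feasible.

*Proof.* (i) The merit can decrease by at most $D+\rho r_0$ in total, and each accepted step decreases it by at least $\rho\bar K^{-2}$. Each pass through Step 1 solves at most $\log_2\bar K$ programs, which gives the count. Monotonicity of the merit bounds $r(w)$. In the last pass all trial points are rejected, so Lemma 3.3 and $h\le K^{-2}$ bound $\chi_K(w)$.

(ii) Accumulation points exist by compactness, and the bound on the violation follows by lower semicontinuity. Let outputs $w^j$ converge to $\pi=(x,\theta)$, and fix a power of two $K$.

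On the grid with $K^2$ cells, the cell averages of the weights of $w^j$ converge to those of $\theta$. By Lemma 2.3(a), $R_{1/K^2}w^j$ selects only modes whose cell average is at least $1/(MK^2)$. For large $j$, each selected mode $q$ therefore has positive $\theta_q$-mass in its cell, and that cell meets $U_q$.

Choose such an index $j(K)$, increasing with $K$ and belonging to a run with $\bar K\ge K$. As $K\to\infty$, the grid processes $R_{1/K^2}w^{j(K)}$ converge to $\pi$. They satisfy the cell condition and have criticality measure at most $C\rho/K$. Theorem 2.7 shows that $\pi$ is an extremal.

(iii) With restoration all iterates are feasible, and so are their limits. ∎

For fixed $\rho$, taking $\bar K$ of order $1/\varepsilon$ gives $\chi_{\bar K}\le\varepsilon$ after $O(\varepsilon^{-2}\log\varepsilon^{-1})$ linear programs. Lemma 2.6 then provides an explicit approximate maximum principle. Only rounding, simulation and restoration involve the fine grid.

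### 3.3 Mixed-Integer Steps

An extremal can sometimes be improved by entering a region that it merely touches. A mixed-integer linear program (MILP) detects this. In contrast with [1], we place the linearized dynamics of every mode inside it.

At $w=(x_k,z_k)$ and with $s=1/K$, minimize $f(x_0,x_N)+\langle\nabla f,(\xi_0,\xi_N)\rangle+\rho r'$ over modes $z_k'$, displacements $\xi_k$ and $r'\ge0$, subject to

$$
\begin{gathered}
x_{k+1}+\xi_{k+1}=x_k+\xi_k+h\big[F_{z_k'}(x_k)+\mathrm JF_{z_k'}(x_k)\xi_k\big],\qquad x_0+\xi_0\in X_0,\qquad\|\xi_k\|\le s,\\
g_{z_k'}(x_k)+\mathrm Jg_{z_k'}(x_k)\xi_k\le r',\qquad b(x_N)+\mathrm Jb(x_N)\xi_N\le r'.
\end{gathered}\tag{3.1}
$$

The only products are between binary and bounded real variables, so this is a MILP. Its trial point is the grid process with modes $z'$ and initial state $x_0+\xi_0$, restored if restoration is used.

> **Theorem 3.6.** Let Algorithm 3.1 also try this trial point for each $K$, with the same acceptance test. Then Theorem 3.5 remains valid, and its count also bounds the number of MILPs. There is $d_0>0$, independent of $\rho$, such that every accumulation point $\pi=(x,\theta)$ satisfies
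> $$\Phi_\rho(\pi')\ge\Phi_\rho(\pi)-C\rho\,\|x'-x\|^2\tag{3.2}$$
> for all processes $\pi'=(x',\theta')$ with $\|x'-x\|\le d_0$.
>
> Suppose further that $r_0\to0$, and that for some $\kappa$ every process $\pi''$ lies within state distance $\kappa\,r(\pi'')$ of a feasible one. If $\rho$ is sufficiently large, then $\pi$ is feasible, even without restoration.

*Proof.* The proof of Theorem 3.5 is unaffected by the extra trials.

Let $w'$ be a grid process with $\|w'-w\|_{\rm PL}\le s/2$. Then $x'-x$ satisfies the recursion in (3.1) with defect $O(hs^2)$, so it is within $Cs^2$ of an exact solution $\xi$. This solution satisfies $\|\xi_k\|\le s$ when $s$ is below a constant $s_0$. Conversely, if $(z',\xi,r')$ is feasible for (3.1), then $x+\xi$ satisfies the Euler equations for $z'$ with defect $O(hs^2)$. In both cases, the merit and the MILP objective with the least feasible $r'$ differ by at most $C\rho s^2$.

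Restoration adds at most $\rho h\le\rho s^2$. Rejection of the trial point therefore implies

$$\Phi_\rho(w')\ge\Phi_\rho(w)-C\rho s^2\qquad\text{whenever }\|w'-w\|_{\rm PL}\le s/2 .$$

Fix a dyadic $s\le s_0$ and a process $\pi'$ with $\|x'-x\|<s/2$. Apply the inequality to the outputs $w^j\to\pi$ and to $w'=R_{h_j}\pi'$. Lemma 2.3(c) and lower semicontinuity give $\Phi_\rho(\pi')\ge\Phi_\rho(\pi)-C\rho s^2$. Taking the infimum of the admissible $s$ proves (3.2).

For the last assertion, put $r=r(\pi)\le D/\rho$. For large $\rho$, we may apply (3.2) to a feasible $\pi'$ at distance at most $\kappa r$. This gives

$$L\kappa r\ge\rho r-C\rho\kappa^2r^2\ge(\rho-C\kappa^2D)\,r,$$

so $r=0$ once $\rho>L\kappa+C\kappa^2D$. ∎

## 4 Further Characterizations

We now show that the scale $h$ in Theorem 3.4 is sharp, and that dualizing the dynamics confines criticality to this scale. Both effects occur at an ordinary transversal crossing.

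In this section $Q=\{-,+\}$, with $g_-(x)=x^1$ and $g_+(x)=-x^1$. There is no terminal constraint, and $f,F_\pm$ are twice continuously differentiable. For the trajectory that starts at $a$ and changes from $F_-$ to $F_+$ at time $\tau$, let $\Gamma(a,\tau)$ be its cost and put $S(a,\tau):=x^1(\tau)$. Near a transversal crossing, (P) reduces to

$$\text{minimize }\Gamma(a,\tau)\quad\text{subject to}\quad S(a,\tau)=0,\quad a\in X_0 .\tag{4.1}$$

Let $E$ be the direction space of the affine hull of $X_0$.

> **Assumption 4.1.** The pair $(\bar a,\bar\tau)\in\operatorname{ri}X_0\times(0,1)$ and its trajectory $\bar x$ satisfy the following.
>
> (a) $\bar x^1<0$ on $[0,\bar\tau)$, $\bar x^1>0$ on $(\bar\tau,1]$, and $F_\pm^1(\bar x(\bar\tau))>0$.
>
> (b) $\nabla_aS(\bar a,\bar\tau)\notin E^\perp$.
>
> (c) The second-order sufficient conditions for (4.1) hold, with multiplier $\bar\nu\ne0$.

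Example 2.2 satisfies this with $\bar\nu=2$, and it also belongs to the class of Example 3.2.

Let $p$ solve the adjoint equation with $p(1)=\nabla_1f$ and with a jump at $\tau$, its one-sided limits satisfying $p^-=p^++\nu\mathbf e_1$. Differentiation gives

$$\nabla_a(\Gamma+\nu S)=\nabla_0f+p(0),\qquad\partial_\tau(\Gamma+\nu S)=\langle p^-,F_-\rangle-\langle p^+,F_+\rangle,$$

with the fields evaluated at the crossing point. The Hamiltonian is constant on each arc. Thus the weak extremals at level $0$ near $\bar x$ correspond exactly to the KKT points of (4.1). For the costate $\bar p$ of $\bar x$, we obtain

$$\langle\bar p^+,F_--F_+\rangle=-\bar\nu F_-^1,\qquad\langle\bar p^-,F_+-F_-\rangle=\bar\nu F_+^1 .\tag{4.2}$$

In particular, $F_+\ne F_-$ at the crossing.

Fix an open interval $W\ni\bar\tau$ and $\gamma>0$ such that, for states $x$ sufficiently close to $\bar x(t)$,

- $F_\pm^1(x)\ge2\gamma$ and $\|F_+(x)-F_-(x)\|\ge\gamma$ if $t\in W$;
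- $|x^1|\ge\gamma$ if $t\notin W$.

Consider a feasible grid process near $\bar x$ on a fine grid, and let $\ell$ be a node minimizing $|x_k^1|$. The values $x_k^1$ increase by at least $2\gamma h$ per step on $W$. So the mode is $-$ before $\ell$ and $+$ after it, and for a constant $\Lambda$,

$$\gamma h\,|k-\ell|\le|x_k^1|\le\Lambda h\,|k-\ell|\qquad(k\ne\ell).\tag{4.3}$$

We will use the discrete costate with jump $\nu$ at $\ell$:

$$\hat p_N=\nabla_1f,\qquad\hat p_k=\hat p_{k+1}+h\,\mathrm JF_{z_k}(x_k)^\top\hat p_{k+1}+\mathbf 1_{k=\ell}\,\nu\mathbf e_1 .\tag{4.4}$$

Finally, we recall the criticality notion of [1]. Encode the modes by binary variables $z_{kq}$ with $\sum_qz_{kq}=1$. Let $\mathcal X$ be the mixed-integer linear set defined by $x_0\in X_0$, by $g_{z_k}(x_k)\le0$, and by large, inactive bounds on the states. Dualizing the Euler equations gives

$$\mathcal L(w,p):=f(x_0,x_N)+\sum_k\Big\langle p_{k+1},\ x_k+h\sum_qz_{kq}F_q(x_k)-x_{k+1}\Big\rangle,$$

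$$\Psi(w,p,\Delta):=\max\big\{\langle\nabla_w\mathcal L(w,p),\,w-w'\rangle\ \big|\ w'\in\mathcal X,\ \|w'-w\|_{\rm PL}\le\Delta\big\}.$$

A feasible grid process $w$ is **$\Delta$-KKT-critical** if $\Psi(w,p,\Delta)=0$ for some $p$.

### 4.1 Small Radii and Spurious Limits

> **Theorem 4.2.** Let Assumption 4.1 hold and $\rho\ge2|\bar\nu|$. There are $c>0$ and an open interval $I\ni\bar\tau$ with the following property. For each $\tau\in I$ and all small $h$, there is a feasible grid process that is both a $(ch,0)$-minimizer of $\Phi_\rho$ and $ch$-KKT-critical. As $h\to0$, these converge to a feasible process that crosses at time $\tau$. For $\tau\ne\bar\tau$, this limit is not a weak extremal at level $0$.

*Proof.* Put $\ell=\lfloor\tau/h\rfloor$. Use mode $-$ before $\ell$ and mode $+$ after it. At $\ell$, use $-$ if $\bar\nu>0$ and $+$ if $\bar\nu<0$. For this mode sequence, let $\Gamma_h(a)$ be the cost and $S_h(a):=x_\ell^1$, as functions of the initial state.

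Euler's method commutes with differentiation in $a$. Hence $\Gamma_h$ and $S_h$ converge in $C^2$ near $\bar a$ to $\Gamma(\cdot,\tau)$ and $S(\cdot,\tau)$. By (b) and (c), problem (4.1) with $\tau$ frozen at $\bar\tau$ has a nonsingular KKT matrix. For $\tau$ near $\bar\tau$, the implicit function theorem therefore gives KKT pairs $(a_h,\nu_h)$ for minimizing $\Gamma_h$ subject to $S_h=0$ on $\bar a+E$. They converge to a pair $(a(\tau),\nu(\tau))$ that tends to $(\bar a,\bar\nu)$ as $\tau\to\bar\tau$.

The resulting grid process $w$ has $x_\ell^1=0$ and is feasible by the choice of $W$. Since $(\bar a,\bar\tau)$ is an isolated KKT point of (4.1), the last assertion holds if $I$ is small.

*Local minimality.* By (c), there is $A>0$ such that $\Gamma_h+\nu_hS_h+AS_h^2$ is convex on a fixed neighborhood of $\bar a$ in $\bar a+E$. It is minimized there at $a_h$. For $a\in X_0$ with $\|a-a_h\|\le ch$ and $h$ small, it follows that

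$$\Gamma_h(a)-\Gamma_h(a_h)\ge-\nu_hS_h(a)-AS_h(a)^2\ge-2\max\{\bar\nu S_h(a),0\}.$$

By the choice of $z_\ell$, the penalty is at least $2\max\{\bar\nu S_h(a),0\}$. So no competitor with the same modes has lower merit.

Changing a mode in $W$ changes the increment $x_{k+1}-x_k$ by at least $\gamma h-O(h^2)$. This is impossible within PL-distance $ch$ if $c\le\gamma/3$. Changing a mode outside $W$ causes a violation of at least $\gamma$, while $f$ changes by $O(h)$. Hence $w$ is a $(ch,0)$-minimizer.

*KKT-criticality.* Take $p=\hat p$ from (4.4), with $\nu=\nu_h$. Then

$$\nabla_{x_0}\mathcal L\in E^\perp,\qquad\nabla_{x_\ell}\mathcal L=-\nu_h\mathbf e_1,\qquad\nabla_{x_k}\mathcal L=0\quad(k\ne0,\ell).$$

By (4.3), a point of $\mathcal X$ within distance $ch$ can have a different mode only at $\ell$. If that mode is unchanged, the linearized Lagrangian changes by $-\nu_h(x'_\ell)^1\ge0$. If it is changed, the first identity in (4.2) shows that the binary variables contribute at least $\gamma|\bar\nu|h$. The state contributes at least $-2|\bar\nu|ch$, so the sum is again nonnegative. Thus $\Psi(w,\hat p,ch)=0$. ∎

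### 4.2 Large Radii and Nonexistence of Multipliers

One might try to exclude these points by asking for KKT-criticality with a larger radius. That condition cannot be met, even up to an error $o(\Delta)$.

> **Theorem 4.3.** Let Assumption 4.1 hold. There are $c_0,c_1>0$ such that every feasible grid process $w$ with $\max_k\|x_k-\bar x(t_k)\|\le c_0$ satisfies
> $$\Psi(w,p,\Delta)\ge c_1\Delta\qquad\text{for all }p\text{ and all }\Delta\in[\Lambda h,c_0].$$
> In particular, if $\Lambda h\le c_0$, no such $w$ is $\Delta$-KKT-critical for any $\Delta\ge\Lambda h$.

*Proof.* We construct two moves within $\mathcal X$ and the PL-ball. A positive combination of them will satisfy the linearized dynamics and decrease the cost. Below, $o(1)$ tends to zero with $c_0$, uniformly in $w$ and in $\Delta\in[\Lambda h,c_0]$.

*First move.* Let $B$ consist of the $\lfloor\Delta/(\Lambda h)\rfloor$ nodes following $\ell$ if $\bar\nu>0$, or preceding $\ell$ if $\bar\nu<0$. Then $\Delta/(2\Lambda)\le h|B|\le\Delta/\Lambda$. At each $k\in B$, displace the state by $-x_k^1\mathbf e_1$ onto the interface and switch to the other mode $z_k'$. By (4.3), this move $d^{(1)}$ is admissible.

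*Second move.* Put $Y_k:=F_{z'_k}(x_k)-F_{z_k}(x_k)$ on $B$, and $Y_k:=0$ elsewhere. Solve

$$\xi_{k+1}=\xi_k+h\,\mathrm JF_{z_k}(x_k)\xi_k+hY_k,\qquad\xi_0\in E,\qquad\xi_\ell^1=0 .\tag{4.5}$$

The forcing has total size $O(\Delta)$, and the gradient of $\xi_\ell^1$ with respect to $\xi_0$ is $\nabla_aS(\bar a,\bar\tau)+o(1)$. By (b), there is a solution with $\|\xi_k\|\le C\Delta$. Its increments are $O(h)$, so (4.3) gives

$$|\xi_k^1|\le Ch\,|k-\ell|\le C\gamma^{-1}|x_k^1| .$$

Let $d^{(2)}$ keep all modes and displace each $x_k$ by $\omega(\xi_k+\mathbf 1_{k\in B}\,x_k^1\mathbf e_1)$. For a small constant $\omega>0$, these displacements have norm at most $\Delta$ and carry no node across the interface. The initial state stays in $X_0$, since $\bar a\in\operatorname{ri}X_0$. So $d^{(2)}$ is admissible too.

*Combination.* By (4.5), $\omega d^{(1)}+d^{(2)}$ lies in the kernel of the linearized Euler equations, and its state part is $\omega\xi$. The multiplier terms therefore cancel, and for every $p$,

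$$(1+\omega)\,\Psi(w,p,\Delta)\ge-\omega\,\langle\nabla f,(\xi_0,\xi_N)\rangle .$$

Take $\hat p$ from (4.4) with $\nu=\bar\nu$. Since $\xi_\ell^1=0$, summation by parts gives

$$\langle\nabla f,(\xi_0,\xi_N)\rangle=\langle\nabla_0f+\hat p_0,\xi_0\rangle+h\sum_{k\in B}\langle\hat p_{k+1},Y_k\rangle .$$

The first term is $o(1)\Delta$, because $\nabla_0f+\bar p(0)\in E^\perp$ at $\bar x$. By (4.2), each inner product in the sum is $-\bar\nu F_-^1+o(1)$ if $\bar\nu>0$, and $\bar\nu F_+^1+o(1)$ if $\bar\nu<0$. In both cases it is at most $-2\gamma|\bar\nu|+o(1)$.

For small $c_0$, the right-hand side is thus at most $-\gamma|\bar\nu|\Delta/(2\Lambda)$, which proves the lower bound. The last assertion follows because $\Psi$ is nondecreasing in $\Delta$. ∎

## 5 Concluding Remarks

Partial localization makes time stepping consistent with the hybrid maximum principle when the radius is large compared with the step. Dualizing the dynamics removes this benefit: at a crossing with a costate jump, the linearized Lagrangian can change modes near the interface while ignoring the displacement needed to reach it. The linear program (2.1) avoids this by moving modes and states together in time.

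Several restrictions remain. The set of modes is finite, and constants may depend on its size, so controls that enter nonlinearly must first be discretized. Without restoration or an error bound, the limits are extremals only of a relaxed problem. We have verified restoration for dry friction, but not for hysteresis or terminal constraints. Section 4 treats one crossing and leaves open the radii between $ch$ and $\Lambda h$. The practical performance of Algorithm 3.1 has not been tested.

## References

[1] A. De Marchi. Affordable mixed-integer Lagrangian methods: optimality conditions and convergence analysis. arXiv:2406.12436.

[2] A. De Marchi. Mixed-integer linearity in nonlinear optimization: a trust region approach. arXiv:2310.17285.

[3] D. E. Stewart and M. Anitescu. Optimal control of systems with discontinuous differential equations. *Numer. Math.* 114, 2010.

[4] A. Nurkanović, S. Albrecht, and M. Diehl. Limits of MPCC formulations in direct optimal control with nonsmooth differential equations. *European Control Conference*, 2020.

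[5] T. Haberkorn and E. Trélat. Convergence results for smooth regularizations of hybrid nonlinear optimal control problems. *SIAM J. Control Optim.* 49, 2011.

[6] A. Nurkanović, M. Sperl, S. Albrecht, and M. Diehl. Finite elements with switch detection for direct optimal control of nonsmooth systems. *Numer. Math.* 156, 2024.

[7] R. Pytlak and D. Suski. Algorithms for optimal control of hybrid systems with sliding motion. Preprint, 2021.

[8] R. Vasudevan, H. Gonzalez, R. Bajcsy, and S. S. Sastry. Consistent approximations for the optimal control of constrained switched systems, Parts 1 and 2. *SIAM J. Control Optim.* 51, 2013.

[9] H. G. Bock, C. Kirches, A. Meyer, and A. Potschka. Numerical solution of optimal control problems with explicit and implicit switches. *Optim. Methods Softw.* 33, 2018.

[10] C. Kirches, F. Lenders, and P. Manns. Approximation properties and tight bounds for constrained mixed-integer optimal control. *SIAM J. Control Optim.* 58, 2020.

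[11] A. Nurkanović, A. Pozharskiy, and M. Diehl. Real-time algorithms for model predictive control of hybrid dynamical systems. arXiv:2604.18432.

[12] E. G. Birgin and J. M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404.

[13] A. Nurkanović and M. Diehl. Continuous optimization for control of hybrid systems with hysteresis via time-freezing. *IEEE Control Syst. Lett.* 6, 2022.

[14] A. V. Dmitruk. On the development of Pontryagin's maximum principle in the works of A. Ya. Dubovitskii and A. A. Milyutin. *Control Cybernet.* 38, 2009.

[15] M. Gerdts. A variable time transformation method for mixed-integer optimal control problems. *Optimal Control Appl. Methods* 27, 2006.

[16] S. Sager, H. G. Bock, and M. Diehl. The integer approximation error in mixed-integer optimal control. *Math. Program.* 133, 2012.

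[17] D. E. Knuth. Two-way rounding. *SIAM J. Discrete Math.* 8, 1995.

[18] A. Braides. *Local Minimization, Variational Evolution and Γ-Convergence*. Springer, 2014.

[19] F. Lempio and V. Veliov. Discrete approximations of differential inclusions. *Bayreuth. Math. Schr.* 54, 1998.
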